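# Markov Logic with Large Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov logic is usually described as a softening of first-order logic, from which logic is recovered by letting the weights grow. In infinite domains, Singla and Domingos (2007) justified this by making the weights infinite before constructing a Gibbs measure. This paper asks whether the Gibbs measures at large finite weights approach logic. They need not: a satisfiable knowledge base can have a unique measure at every weight, and yet assign vanishing probability to one of its own consequences. We classify all finite sets of Boolean connectives according to whether large weights recover entailment. As a consequence, the weight needed to enforce a satisfiable finite network of bounded degree is, in the worst case, either constant or linear in its size. We then show that auxiliary symbols always repair the failure, and are sometimes necessary. Every satisfiable knowledge base, locally finite or not, has a locally finite conservative extension whose unique measure recovers exactly its consequences. The limits obtainable in this way are precisely the limit-computable measures on its models.

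## 1 Introduction

A language that combines logic and probability should agree with logic when uncertainty is small. Markov logic (Richardson & Domingos, 2006) is designed to have this property. A Markov logic network (MLN) penalizes a world for each formula grounding it violates. In a finite domain, as the penalties grow, the probability of a query tends to one exactly when the formulas entail it, provided they are satisfiable. This is why a hard constraint is commonly encoded as a formula with a large weight.

Singla and Domingos (2007) extended Markov logic to infinite Herbrand domains, and related it to satisfiability there. They let the weights tend to infinity in each local conditional distribution, and showed that the limiting distributions admit a *satisfying measure* exactly when the knowledge base is satisfiable. Their result assumes local finiteness and Herbrand interpretations, and they asked whether these assumptions can be relaxed.

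That result does not tell us what an infinite MLN does at any finite weight. There are two limits, one in the weight and one in the domain, and they need not commute. A violated formula has a fixed cost, while the number of worlds gained by violating it can be unbounded.

In this paper we determine when the measures at finite weights approach logic, and what can be done when they do not. We first review infinite MLNs and constraint languages. We then give necessary and sufficient conditions on the connectives of a knowledge base for large weights to recover entailment. Next, we show that any satisfiable knowledge base can be rewritten so that they do, and characterize the limits that result. We end by discussing earlier work on ground states and constraint satisfaction.

## 2 Background

### 2.1 Infinite MLNs

A *knowledge base* (KB) $\mathbf K$ is a finite list of quantifier-free formulas, whose variables may be typed and are universally quantified. Repetitions are allowed. A *world* assigns truth values to the ground atoms over the Herbrand universe. A *model* is a world satisfying every grounding of every formula. A *query* is a Boolean combination of finitely many ground atoms, and $\mathbf K\models\alpha$ means that every model satisfies $\alpha$.

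A KB is *$\sigma$-determinate* if each variable of infinite type in a formula occurs in all the atoms of that formula. The number of groundings containing a given ground atom is then bounded by a constant, so the KB is locally finite.

For such a KB and $w>0$, let $\mathbf K_w$ be the MLN with a feature of weight $w$ for each grounding of each formula. Throughout, we write
$$\varepsilon=e^{-w}.$$
A *Gibbs measure* of $\mathbf K_w$ is a measure on worlds under which any finite set of atoms, given the others, has distribution proportional to $\varepsilon^{h}$, where $h$ counts the violated groundings that meet the set.

This agrees with giving every clause weight $w$, as Singla and Domingos do, if each formula is written with one clause per falsifying row of its truth table. A false grounding then violates exactly one clause.

We use three standard facts (Georgii, 1988).

- **(F1)** Gibbs measures exist. They include every weak limit point of the distributions on finite sets of atoms that increase to the whole set, with any boundary values. The same holds for the distributions defined by finite sets of groundings that increase to the whole set.
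- **(F2)** If each connected component of the ground network has a unique Gibbs measure, their product is the unique Gibbs measure of the network.
- **(F3)** Consider a chain with finitely many states and factors $u(a_0)\prod_{i\ge0}M(a_i,a_{i+1})$, where $u$ and $M$ are strictly positive. Its Gibbs measure is unique, and is the limit of the truncated chains. If $\lambda$ and $v$ are the Perron eigenvalue and right eigenvector of $M$, it is the Markov chain with initial law proportional to $u(a)v(a)$ and transitions $M(a,b)v(b)/(\lambda v(a))$. Uniqueness also holds for two-sided chains.

### 2.2 Constraint Languages

A *language* $\Gamma$ is a finite set of non-empty Boolean relations, which we view as connectives. A *constraint* applies a relation of $\Gamma$ to variables, not necessarily distinct. A *$\Gamma$-KB* is a $\sigma$-determinate KB in which each formula applies a relation of $\Gamma$ to atoms.

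A clause is *positive* or *negative* if all its literals are. Three kinds of language will matter.

- $\Gamma$ is *monotone* if all its relations are conjunctions of positive clauses and unit clauses, or all are conjunctions of negative clauses and unit clauses.
- $\Gamma$ is *affine* if all its relations are solution sets of linear equations modulo 2.
- $\Gamma$ is *one-sided* if all its relations are conjunctions of positive clauses and equivalences $x\Leftrightarrow y$, or all are conjunctions of negative clauses and such equivalences.

A relation is a conjunction of positive clauses and unit clauses iff it is *increasing*, meaning that it is closed under setting any non-constant coordinate to 1 (Dyer et al., 2012, Proposition 7). *Decreasing* relations are defined dually.

We call $\Gamma$ *0-valid* if every relation contains the all-zero tuple, and *1-valid* if every relation contains the all-one tuple. It is *symmetric* if every relation is closed under complementing all coordinates.

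## 3 The Large-Weight Limit

### 3.1 Definition

A small example shows what can go wrong. Consider the KB
$$\mathtt{A(0)},\qquad \mathtt{A(x)\Leftrightarrow A(s(x))},\qquad \mathtt{A(x)\Rightarrow B(x)}.$$
In its only model, every atom is true. Summing out $\mathtt B$ leaves a chain with
$$M(0,0)=2,\quad M(0,1)=2\varepsilon,\quad M(1,0)=\varepsilon(1+\varepsilon),\quad M(1,1)=1+\varepsilon .$$
As $w\to\infty$ we have $\lambda\to2$ and $v(1)/v(0)\sim\varepsilon$, while $u(1)/u(0)=1/\varepsilon$. By (F3), the probability of $\mathtt{A(s}^n\mathtt{(0))}$ tends to $2^{-n-1}$. The network pays for one violation in order to free infinitely many atoms of $\mathtt B$.

**Definition 1.** *A* trajectory *of a $\sigma$-determinate KB $\mathbf K$ is a choice of a Gibbs measure $\mu_w$ of $\mathbf K_w$ for each $w>0$. It is* sound *if $\mu_w(\alpha)\to1$ as $w\to\infty$ for every query $\alpha$ entailed by $\mathbf K$. It is* faithful *if $\mu_w(\alpha)\to1$ for these queries and no others.*

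By compactness, a trajectory is sound iff the probability of each grounding tends to 1. Equivalently, all its limit points are satisfying measures in the sense of Singla and Domingos. The KB above has a satisfying measure, but no sound trajectory.

### 3.2 Sufficient Conditions

The failure in the example arises because one constraint removes an unbounded factor of the worlds allowed by the others. Each of our three kinds of language prevents this.

**Proposition 1.** *Consider a satisfiable, finite or countable list of constraints over $\Gamma$, all of weight $w$. Suppose that arities are at most $k$, and that each variable occurs in at most $\Delta$ constraints. Let $c$ range over constraints, $\omega$ over models, and $V$ over finite sets of variables. Let $[\omega_V]$ be the event of agreeing with $\omega$ on $V$.*

1. *If $\Gamma$ is monotone, every Gibbs measure satisfies $\mu(\neg c)\le2^{k(1+k\Delta)}\varepsilon$ and $\mu[\omega_V]\ge2^{-|V|(1+k\Delta)}$.*
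2. *If $\Gamma$ is affine, some Gibbs measure satisfies $\mu(\neg c)\le2^k\varepsilon$ and $\mu[\omega_V]\ge2^{-|V|}$.*
3. *If $\Gamma$ is one-sided, some Gibbs measure satisfies $\mu(\neg c)\le2^k\varepsilon$.*

*Proof.* For Part 1, assume by duality that the relations are increasing. Call a variable *blocked* if it occurs in some constraint at a coordinate that is constantly 0. Let $W$ consist of $V$ and its neighbors, so that $|W|\le|V|(1+k\Delta)$. Given a world $\eta$, form $\eta'$ by copying $\omega$ on $V$ and setting the unblocked variables of $W\setminus V$ to 1.

Every constraint satisfied by $\eta$ is satisfied by $\eta'$. Indeed, on its variables $\eta'\ge\omega$ if it meets $V$, and $\eta'\ge\eta$ otherwise. At its constantly zero coordinates, $\eta'$ agrees with $\eta$ or $\omega$, and so is 0.

The map $\eta\mapsto\eta'$ changes only $W$, is at most $2^{|W|}$-to-one, and never lowers the conditional probability given the outside of $W$. Hence $\mu[\omega_V]\ge2^{-|W|}$. If $V$ is the set of variables of $c$ and $\eta$ violates $c$, the map raises this probability by a factor of at least $1/\varepsilon$. Hence $\mu(\neg c)\le2^{|W|}\varepsilon$.

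For Parts 2 and 3, by (F1) it suffices to prove the bounds for a finite list $F$ containing $c$. We use the expansion of Edwards and Sokal (1988). Give a sublist $O\subseteq F$ and an assignment $\eta$ the joint weight
$$\varepsilon^{|F\setminus O|}(1-\varepsilon)^{|O|}\,\mathbf 1[\eta\models O].$$
The marginal of $\eta$ is the MLN distribution. Given $O$, the assignment is uniform on the solutions of $O$. Let $z(O)$ count these solutions. We claim that
$$z(O\cup\{c\})\ge2^{-k}z(O).\tag{1}$$
Given (1), the probability that $c\notin O$, conditional on the rest of $O$, is at most $\varepsilon/(\varepsilon+(1-\varepsilon)2^{-k})\le2^k\varepsilon$. This bounds $\mu(\neg c)$.

If $\Gamma$ is affine, the solutions of $O$ form an affine space containing $\omega$. A uniform solution projects to a uniform element of the projection of this space on $V$. It therefore agrees with $\omega$ on $V$ with probability at least $2^{-|V|}$. This gives both (1) and the bound on $\mu[\omega_V]$.

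If $\Gamma$ is one-sided, assume its clauses are positive. The equivalences in $O$ divide the variables into classes, on which every solution of $O$ is constant. Set the at most $k$ classes that meet $c$ to 1. This maps solutions of $O$ to solutions of $O\cup\{c\}$, and is at most $2^k$-to-one, proving (1). $\square$

### 3.3 Gadgets

To prove the converses, we identify the two ingredients of the example: a way of carrying a value along a chain, and a preference among values that can oppose a constraint.

**Definition 2.** *A* gadget *$G$ is a finite list of constraints, with some distinct variables designated as* terminals. *For an assignment $a$ to the terminals, $\#G(a)$ is its number of satisfying extensions. $G$* accepts *$a$ if $\#G(a)>0$, and $\mathrm{Max}(G)$ is the set of maximizers of $\#G$.*

- *A* pin *is a gadget with one terminal that accepts just one value.*
- *A* wire *is a gadget with two terminals that accepts just $00$ and $11$.*
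- *A* conflict *is a pair of gadgets $G,H$ on the same terminals, such that some assignment is accepted by both, but $H$ rejects all of $\mathrm{Max}(G)$.*

When gadgets are combined, each copy receives its own non-terminal variables. For a relation $R$ and a tuple $a$, let $R_a(x,y)$ be the constraint with $x$ at the zeros of $a$ and $y$ at its ones.

We first record which pins are available. If $\Gamma$ is 0-valid but not 1-valid, some $R(x,\dots,x)$ pins $x$ to 0.

If $\Gamma$ is neither, choose $R$ omitting the all-zero tuple, $R'$ omitting the all-one tuple, $a\in R$ and $a'\in R'$. Then $R_a\wedge R'_{a'}$ accepts $01$ and rejects $00$ and $11$. If $\Gamma$ is symmetric, this gadget is disequality. Otherwise, add a constraint $R''_{a''}$ where $R''$ contains $a''$ but not its complement. Only $01$ remains, so both pins are available.

**Lemma 1.** *If $\Gamma$ is not monotone, it has a wire.*

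*Proof.* It suffices to find a binary gadget that accepts $00$ and $11$ and rejects some pair, since its conjunction with its mirror image is a wire. It also suffices to find a disequality, since two in series form a wire.

If $\Gamma$ is both 0-valid and 1-valid, some relation $R$ omits a tuple $a$, and we use $R_a$.

Suppose $\Gamma$ is 0-valid but not 1-valid; the opposite case is dual. Some $R$ is not decreasing, so there are $b\le a$ with $a\in R$ and $b\notin R$. Pin the zeros of $a$ to 0, put $x$ at the ones of $b$, and put $y$ elsewhere. This accepts $00$ and $11$ and rejects $10$.

Suppose $\Gamma$ is neither. If it is symmetric, it has a disequality, so assume it has both pins. Some $R$ is not increasing. Thus there are $a\in R$ and a non-constant coordinate $j$ such that $a_j=0$ and raising $a_j$ leaves $R$. Choose $b\in R$ with $b_j=1$ at minimum Hamming distance from $a$. Then $a$ and $b$ differ at some $l\ne j$.

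Pin the coordinates where $a$ and $b$ agree, and take $j,l$ as terminals. This gadget accepts $(0,a_l)$ and $(1,1-a_l)$. By the choice of $b$, it rejects $(1,a_l)$. If $a_l=0$ we are done. Otherwise it accepts $01$ and $10$ and rejects $11$.

The dual argument, applied to a relation that is not decreasing, either finishes the proof or gives a gadget that accepts $01$ and $10$ and rejects $00$. The conjunction of the two gadgets is a disequality. $\square$

**Lemma 2.** *If $\Gamma$ is not affine, it has a gadget $G$ that accepts every assignment, and for which $\#G$ is not constant.*

*Proof.* Let $R\subseteq\{0,1\}^k$ be non-affine. For a set $S$ of coordinates, let $b_S$ be the average over $R$ of $\chi_S(a)=(-1)^{\sum_{i\in S}a_i}$.

Suppose every $b_S$ lies in $\{0,\pm1\}$. The sets with $|b_S|=1$ form a linear space, say of size $2^r$, and they confine $R$ to an affine space of size $2^{k-r}$. Parseval's identity $\sum_Sb_S^2=2^k/|R|$ gives $|R|=2^{k-r}$. Then $R$ is affine, a contradiction.

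Choose a minimal $S$ with $0<|b_S|<1$. Every non-empty proper subset $S'$ has $b_{S'}=0$, since $|b_{S'}|=1$ would give $|b_{S\setminus S'}|=|b_S|$. Let $G$ apply $R$ to distinct variables, with terminals $S$. By Fourier inversion,
$$\#G(a)=|R|\,2^{-|S|}\,(1+b_S\chi_S(a)),$$
which is positive and not constant. $\square$

**Lemma 3.** *If $\Gamma$ is not monotone, affine or one-sided, it has a conflict.*

*Proof.* We begin with two special cases.

*(i) A non-affine language with both pins has a conflict.* Take $G$ from Lemma 2, and let $H$ pin the terminals to an assignment outside $\mathrm{Max}(G)$.

*(ii) A 0-valid language with a pin to 0 has a conflict, unless it is affine or one-sided.*

View tuples as sets of coordinates. A relation closed under set difference is a conjunction of negative clauses and equivalences. To see this, note that it is closed under intersection, so each coordinate $j$ that is not constantly 0 lies in a smallest member $m_j$. A member $b$ omitting $j$ is disjoint from $m_j$, because $m_j\setminus b$ is a member containing $j$. Thus the coordinates in $m_j$ are equal throughout the relation, and $m_j$ can be removed from any member. After equal coordinates are merged, the relation is downward closed, as required.

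Hence some relation $R$ contains $a$ and $b$ but not $a\setminus b$. Put $x$ on $a\setminus b$, $y$ on $b\setminus a$, and $z$ on $a\cap b$, and pin the other coordinates to 0. The resulting gadget $Q(x,y,z)$ accepts $000$, $101$ and $011$, and rejects $100$.

Since the language is 0-valid and not affine, some relation contains two tuples but not their sum modulo 2. The same substitution gives a gadget $Q'$ that accepts these three triples and rejects $110$. Let
$$G=Q(x,y,z)\wedge Q(y,x,z)\wedge Q'(x,y,z),$$
with terminal $z$. One accepted triple has $z=0$, and at least two have $z=1$. Pins contribute only a constant factor, so $\mathrm{Max}(G)=\{1\}$. Let $H$ pin $z$ to 0.

Now suppose $\Gamma$ is not symmetric. By the remarks on pins, Case (i), Case (ii) or its dual applies, unless $\Gamma$ is both 0-valid and 1-valid. In that event some $R_a(x,y)$ is $x\Rightarrow y$. Take $G=(x\Rightarrow y)\wedge(y'\Rightarrow x')$, with terminals $x,x'$. Its only maximizer is $(0,1)$, so it forms a conflict with $H=(x'\Rightarrow x)$.

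Finally, suppose $\Gamma$ is symmetric, and add the unary relation $\{0\}$ to it. If $\Gamma$ is 0-valid, Case (ii) applies to the enlarged language. Otherwise $\Gamma$ has a disequality, and Case (i) applies. We obtain a conflict $(G,H)$ in the enlarged language.

Add a terminal $o$, and replace each constraint $v=0$ by a wire between $v$ and $o$, using Lemma 1. This gives gadgets $G',H'$ over $\Gamma$. By symmetry $\#G'(a,0)=\#G'(\bar a,1)$, where $\bar a$ is the complement of $a$, and this number is a fixed positive multiple of $\#G(a)$. The same holds for $H'$. Thus $(G',H')$ is a conflict. $\square$

### 3.4 Classification

We now turn gadgets into KBs. Each variable of a gadget becomes an atom, and each non-terminal variable of each copy receives a new unary predicate. On a tree, wires let values at infinity overrule a formula. On a chain, they amplify a preference until it overrules any given gadget.

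**Lemma 4.** *If $\Gamma$ has a wire, some satisfiable $\Gamma$-KB has an unsound trajectory.*

*Proof.* Let the wire have $m$ constraints, and let $d=m+1$. Use constants $\mathtt a,\mathtt b$ and unary functions $\mathtt f_1,\dots,\mathtt f_d$. Place a wire from $\mathtt{X(x)}$ to each $\mathtt{X(f}_i\mathtt{(x))}$, applying its new predicates to $\mathtt x$. Place a ground wire between $\mathtt{X(a)}$ and $\mathtt{X(b)}$. This KB is satisfiable and entails $\mathtt{X(a)\Leftrightarrow X(b)}$.

Let $J(i,j)$ be the total weight of a wire with terminal values $i,j$. For some constant $C$, its diagonal entries lie in $[1,C]$, and the others are at most $C\varepsilon$.

Fix $\mathtt X=0$ at depth $n$ of the tree rooted at $\mathtt a$. The odds $r_n$ that this tree alone gives to $\mathtt{X(a)}=1$ satisfy $r_0=0$ and
$$r_{n+1}=\left(\frac{J(1,0)+J(1,1)r_n}{J(0,0)+J(0,1)r_n}\right)^d\le\big(C(\varepsilon+r_n)\big)^d.$$
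For small $\varepsilon$, induction gives $r_n\le(2C\varepsilon)^d\le\varepsilon$. Likewise, fixing $\mathtt X=1$ at depth $n$ below $\mathtt b$ gives odds at most $(2C\varepsilon)^d$ to $\mathtt{X(b)}=0$.

The ground wire changes odds by a factor of at most $\varepsilon^{-m}$. Hence $\neg\mathtt{X(a)}\wedge\mathtt{X(b)}$ has probability $1-O(\varepsilon)$, uniformly in $n$. Now apply (F1). $\square$

**Lemma 5.** *Suppose $\Gamma$ has a wire. Let $G,H$ be gadgets on the same $t$ terminals, with $G$ satisfiable. There is a $\Gamma$-KB with one constant $\mathtt 0$, one unary function, and unary predicates including $\mathtt X=(\mathtt X_1,\dots,\mathtt X_t)$, such that:*

1. *The values of $\mathtt{X(0)}$ in its models are those accepted by both $G$ and $H$.*
2. *It has a unique trajectory, and $\mu_w(\mathtt{X(0)}\in\mathrm{Max}(G))\to1$.*

*Proof.* Let $H$ have $m-1$ constraints. Place $H$ on $\mathtt{X(0)}$, place $N$ copies of $G$ on $\mathtt{X(x)}$, and place $m$ wires from each $\mathtt X_i\mathtt{(x)}$ to $\mathtt X_i\mathtt{(s(x))}$. The new predicates are applied to $\mathtt 0$ in $H$, and to $\mathtt x$ elsewhere. Part 1 is immediate.

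Summing out the new predicates leaves a chain as in (F3), which gives uniqueness. Let $e_0,e_1>0$ be the numbers of solutions of the wire at $00$ and $11$, and put
$$p(a)=\#G(a)^N\prod_ie_{a_i}^m.$$
Then
$$p(a)\le M(a,a)\le p(a)+O(\varepsilon),\qquad M(a,b)=O(\varepsilon^m)\quad(a\ne b).$$
Fix $N$ so large that the set $D$ of maximizers of $p$ lies in $\mathrm{Max}(G)$. If $D$ contains every assignment, there is nothing more to prove.

Let $v_n=M^n\mathbf 1$, and let $r_n=\max_{a\notin D}v_n(a)/\max_{a\in D}v_n(a)$. At each step the denominator is multiplied by at least $\max p$. Therefore
$$r_{n+1}\le\frac{(\max_{a\notin D}p(a)+O(\varepsilon))\,r_n+O(\varepsilon^m)(1+r_n)}{\max p}\le\rho r_n+O(\varepsilon^m)$$
for a constant $\rho\in(0,1)$ and all small $\varepsilon$. Thus $r_n\le\rho^n+O(\varepsilon^m)$.

The gadget $H$ changes odds by a factor of at most $\varepsilon^{1-m}$. In the chain truncated after $n$ steps, we conclude that
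$$P\big(\mathtt{X(0)}\notin\mathrm{Max}(G)\big)=O(\varepsilon+\rho^n\varepsilon^{1-m}).\tag{2}$$
Letting $n\to\infty$ proves Part 2. $\square$

We can now state the classification.

**Theorem 1.** *Let $\Gamma$ be a language.*

1. *Every trajectory of every satisfiable $\Gamma$-KB is sound iff $\Gamma$ is monotone. In this case they are all faithful.*
2. *Every satisfiable $\Gamma$-KB has a faithful trajectory iff $\Gamma$ is monotone or affine.*
3. *Every satisfiable $\Gamma$-KB has a sound trajectory iff $\Gamma$ is monotone, affine or one-sided.*

*For every other $\Gamma$, some satisfiable $\Gamma$-KB has a unique Gibbs measure at every weight, and entails a query whose probability tends to 0. This KB needs only one constant, one unary function, and unary predicates.*

*Proof.* Sufficiency follows from Proposition 1. The bounds on $\mu(\neg c)$ give soundness. If $\alpha$ is not entailed, take a model $\omega$ falsifying it, and let $V$ be its set of atoms. The bounds on $\mu[\omega_V]$ keep $\mu_w(\alpha)$ away from 1.

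If $\Gamma$ is not monotone, it has a wire by Lemma 1, and Lemma 4 gives necessity in Part 1.

If $\Gamma$ is also not affine, apply Lemma 5 with $G$ from Lemma 2 and $H$ empty. The query $\mathtt{X(0)}\in\mathrm{Max}(G)$ is not entailed, but its probability tends to 1 along the only trajectory. This gives necessity in Part 2.

If $\Gamma$ is not one-sided either, apply Lemma 5 to the conflict from Lemma 3. The KB is satisfiable and entails $\mathtt{X(0)}\notin\mathrm{Max}(G)$, whose probability tends to 0. $\square$

All four behaviors occur among the connectives $\vee$, $\neg$ and $\Leftrightarrow$:

| Language | Strongest guarantee for its satisfiable KBs |
|---|---|
| $x\vee y$, $\neg x$ | Every trajectory is faithful |
| $x\Leftrightarrow y$, $\neg x$ | Some trajectory is faithful |
| $x\Leftrightarrow y$, $x\vee y$ | Some trajectory is sound |
| All three | None |

Implication alone already belongs to the last class. Thus neither Horn clauses nor 2-CNF can in general be enforced by large weights.

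The theorem also has a finite counterpart. Fix $\Gamma$, $\Delta$ and $\delta\in(0,1)$. Consider the satisfiable lists of constraints on at most $n$ variables, with each variable in at most $\Delta$ constraints. Let $w^*(n)$ be the least threshold such that every larger weight gives every constraint of every such list probability at least $1-\delta$.

**Corollary 1.** *If $\Gamma$ is monotone, affine or one-sided, then $w^*(n)\le\log(1/\delta)+O(1)$, independently of $n$. Otherwise $w^*(n)=\Theta(n)$ for all sufficiently large $\Delta$ and sufficiently small $\delta$.*

*Proof.* The first claim is Proposition 1. For any language, the probability of a violation is at most $2^n\varepsilon$, so $w^*(n)=O(n)$.

For the lower bound, take a conflict and truncate the chain of Lemma 5 after $\ell$ steps. It has $O(\ell)$ variables and bounded degree. Let $w=\kappa\ell$, where $\kappa>0$ satisfies $\rho e^{\kappa(m-1)}<1$. By (2), $H$ is violated with probability tending to 1. For large $\ell$, one of its $m-1$ constraints is therefore violated with probability at least $1/m$. $\square$

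## 4 Recovering Entailment

### 4.1 Equivalent Knowledge Bases

The example of Section 3.1 is easily repaired, because it has the same models as the KB $\mathtt{A(x)},\mathtt{B(x)}$. One might hope that some logically equivalent KB always behaves well. This is false.

**Proposition 2.** *Let $\mathbf K$ consist of $\mathtt{A(a)\vee A(b)}$, $\mathtt{A(x)\Leftrightarrow A(s(x))}$ and $\mathtt{A(x)\Rightarrow B(x)}$. No $\sigma$-determinate KB with the same vocabulary and models as $\mathbf K$ has a sound trajectory.*

*Proof.* Each formula of such a KB is ground, or has a single variable that occurs in all its atoms. Let $r$ exceed the depth of all its terms. Cut the two rays of terms, starting at $\mathtt a$ and $\mathtt b$, into blocks of length $r$. Ground formulas involve only the two initial blocks. The other formulas give each ray the same transfer matrix $M$, with entries in $(0,1]$. By (F3) applied to $M\otimes M$, each ray is a Markov chain with transitions $M(a,b)v(b)/(\lambda v(a))$.

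There are $2^r$ block states in which $\mathtt A$ is false throughout. Any sequence of them occurs on one ray of some model. Hence $M=1$ on pairs of these states, and $\lambda\ge2^r\ge2$. It follows that the all-true state is followed by itself with probability at most $1/2$.

The KB entails that, on at least one ray, the first three blocks are all true. This query has probability at most $2\cdot(1/2)^2=1/2$ at every weight. $\square$

### 4.2 Conservative Extensions

We therefore allow new symbols.

**Definition 3.** *A KB $\mathbf K'$ is a* conservative extension *of $\mathbf K$ if its vocabulary extends that of $\mathbf K$ without adding terms to the old types, and the restrictions of its models to the old atoms are exactly the models of $\mathbf K$. A measure $\nu$ is* limit-computable *if some computable rational-valued function $q$ satisfies $q(\alpha,n)\to\nu(\alpha)$ as $n\to\infty$ for every query $\alpha$.*

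Notice that $\mathbf K'$ need not contain the formulas of $\mathbf K$.

The idea of the construction is to pass a partial model down an infinite sequence of circuits. Each circuit forwards what it receives, unless it detects damage, in which case it samples a new partial model. The connections between circuits grow rapidly in length. At any finite weight, the distant connections carry only noise, and this makes the measure unique. As the weight grows, the last resampling takes place farther out, where more of $\mathbf K$ is checked.

**Theorem 2.** *Let $\mathbf K$ be a satisfiable KB, not necessarily locally finite, and let $\nu$ be a probability measure on its worlds. The following are equivalent.*

1. *$\nu$ is limit-computable and gives probability 1 to the models of $\mathbf K$.*
2. *$\mathbf K$ has a $\sigma$-determinate conservative extension with a unique trajectory $(\mu_w)$, this trajectory is sound, and $\mu_w(\alpha)\to\nu(\alpha)$ for every query $\alpha$ of $\mathbf K$.*

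*Proof.* Assume Statement 2. The extension entails every grounding of $\mathbf K$, so by soundness $\nu$ is carried by the models. Fix an integer weight and an increasing, exhaustive sequence of finite sets of atoms. For each set, the largest and smallest probabilities of $\alpha$ over boundary values are computable, and they bracket $\mu_w(\alpha)$. By (F1) and uniqueness, both converge to it. Thus $\mu_n(\alpha)$ can be computed to within $1/n$, and Statement 1 follows.

Now assume Statement 1. We may suppose that $\mathbf K$ has infinitely many ground atoms. If not, add a new infinite type and a unary predicate asserted to be true on it. Enumerate the atoms computably as $X_1,X_2,\dots$.

**Step 1: samplers.** Let $T_n\subseteq\{0,1\}^n$ consist of the assignments to $X_1,\dots,X_n$ that satisfy every grounding involving only those atoms. The sets $T_n$ are computable and non-empty. Deleting the last bit maps $T_{n+1}$ into $T_n$. A world is a model iff all its prefixes lie in these sets.

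To *correct* a string of length $n$, read it from left to right, and flip a bit only when the current prefix would otherwise have no extension in $T_n$. The result lies in $T_n$. An initial segment that is a prefix of a model is never changed.

Generate a string of length $n$ one bit at a time. After the prefix $s$, choose 1 with probability $q(s1,n)/q(s,n)$, clipped to $[0,1]$ and rounded to a multiple of $2^{-n}$. Use probability 0 if the denominator is not positive. By induction on $|s|$, the probability of each prefix $s$ tends to $\nu(s)$. This remains true after correction, because prefixes of models carry all the mass of $\nu$.

We thus have uniformly computable maps $g_n:\{0,1\}^{n^2}\to T_n$. On fair coins, their output laws $\nu_n$ converge to $\nu$ on every prefix.

**Step 2: circuits.** We use NAND gates, with two input ports and one output port, and COPY gates, with one input port and two output ports. Each port is connected to at most one other port.

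Let $C_n$ be an acyclic circuit, computable from $n$, with $n^2$ *coin inputs* and $n^2$ *data inputs*. The data inputs are read as $n$ copies of a string of length $n$. The circuit computes
$$s_n=\begin{cases}s&\text{if all the copies equal }s\text{ and }s\in T_n,\\ g_n(\text{coins})&\text{otherwise.}\end{cases}$$
It sends the last bit of $s_n$ to a *readout port* for $X_n$. It sends $n-1$ copies of the remaining prefix to the data inputs of $C_{n-1}$. The $n^2$ connections from $C_{n+1}$ to $C_n$ form *cable $n$*. Coin inputs and unused outputs are left unconnected.

**Step 3: formulas.** Add a new type, in which all new function symbols take their values. Name the gates computably by distinct numerals. The gates and readouts are described by the following formulas, with one readout formula for each old predicate $\mathtt P$:
$$\begin{aligned}
\mathtt{Out(nand(x))}&\Leftrightarrow\neg(\mathtt{In(left(x))}\wedge\mathtt{In(right(x))}),\\
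\mathtt{Out(first(x))}&\Leftrightarrow\mathtt{In(copy(x))},\\
\mathtt{Out(second(x))}&\Leftrightarrow\mathtt{In(copy(x))},\\
\mathtt{P(\vec y)}&\Leftrightarrow\mathtt{In(read_P(\vec y))}.
\end{aligned}$$

The connections form a computable partial matching between output and input ports. We realize it by the method of Bennett (1973).

A *machine* is a finite set of rewrite rules $\mathtt q(\vec t\,)\to\mathtt q'(\vec t\,')$, applied at the root of a term. Every variable on the right of a rule occurs on its left, and at most one rule applies to any term. Machines can convert between terms and lists using a stack, and can simulate Turing machines using two lists.

There is therefore a machine with the following behavior. If output port $u$ is matched to input port $v$, it rewrites $\mathtt{start}_+(u)$ to $\mathtt{halt}(v)$, and $\mathtt{start}_-(v)$ to $\mathtt{halt}(u)$. From every other start term it gets stuck after finitely many steps, without reaching $\mathtt{halt}$. No rule applies to $\mathtt{halt}$.

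Give each state a history argument, initially $\mathtt{nil}$. Replace each rule by
$$\mathtt q(\vec t,\mathtt h)\to\mathtt q'(\vec t\,',\mathtt{rec}(\vec{\mathtt x},\mathtt h)),$$
where $\vec{\mathtt x}$ lists the variables of $\vec t$, and $\mathtt{rec}$ is a new symbol for each rule. The two sides now have the same variables. Each term has at most one predecessor, and a term with history $\mathtt{nil}$ has none.

Add the following formulas, where $l\to r$ ranges over the modified rules:
$$\begin{aligned}
\mathtt{Out(u)}&\Leftrightarrow\mathtt{Run(start_+(u,nil))},\\
\mathtt{In(v)}&\Leftrightarrow\mathtt{Run(start_-(v,nil))},\\
\mathtt{Run}(l)&\Leftrightarrow\mathtt{Run}(r),\\
\mathtt{Run(halt(v,h))}&\Leftrightarrow\mathtt{Back(halt(v,h),v)},\\
\mathtt{Back}(l,\mathtt z)&\Leftrightarrow\mathtt{Back}(r,\mathtt z),\\
\mathtt{Back(start_+(u,nil),v)}&\Leftrightarrow\mathtt{Back(start_-(v,nil),u)}.
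\end{aligned}$$
The two displayed groups of formulas make up $\mathbf K'$, which is $\sigma$-determinate.

Each $\mathtt{Run}$ or $\mathtt{Back}$ atom occurs in at most two groundings of the second group, and each port occurs in one. If $u$ is matched to $v$, a path of equivalences leaves $\mathtt{Out}(u)$, follows the computation of $v$, and retraces it while carrying $v$. It then meets the corresponding path from $\mathtt{In}(v)$. We call the whole path a *link*. An unmatched port instead has a finite dangling path, which we call a *stub*.

The circuits and readouts, with their links and stubs, form the *main part* of the network. Every other component is a path or cycle of equivalences, or a finite component consisting of an unused gate or port with its stubs. These components are satisfiable, and each has a unique Gibbs measure, by finiteness or (F3). Their groundings have probability tending to 1, by finiteness or Part 2 of Proposition 1. By (F2), it remains only to study the main part.

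In a model of $\mathbf K'$ we have $s_{n+1}\in T_{n+1}$, so $s_n$ is a prefix of $s_{n+1}$. Hence $(X_1,\dots,X_n)=s_n\in T_n$ for all $n$. Conversely, any model of $\mathbf K$ extends to one of $\mathbf K'$: use its prefixes as data inputs, choose any coins, and evaluate the circuits. Thus $\mathbf K'$ is conservative.

**Step 4: lengths.** Let $Z_n$ consist of the groundings in:

- the gates, internal links and stubs of $C_1,\dots,C_n$;
- the readouts of $X_1,\dots,X_n$ and their links;
- cables $1,\dots,n-2$.

The numbers $\Lambda_n=|Z_n|$ are increasing, and $\Lambda_n\ge n$. We arrange that
$$\text{every link in cable }n\text{ has length at least }\Lambda_{n+1}^2.\tag{3}$$

Given a program $e$, modify the machine as follows. On an output port of cable $n$, it first runs $e$ on $n$, and idles for the number of steps returned. On other inputs it does not run $e$.

For this machine, $\Lambda_{n+1}^2$ can be found by simulation, using only the values of $e$ at $1,\dots,n-1$. By Kleene's recursion theorem, we can choose $e$ to be a program that, on input $n$, performs this simulation for its own machine and returns $\Lambda_{n+1}^2$. By induction on $n$ it always halts, and (3) holds.

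**Step 5: uniqueness and soundness.** Let $F_n$ be the set of atoms occurring in $Z_n$ or in cables $n-1$ and $n$, excluding the output ports of $C_{n+1}$. The groundings that meet $F_n$ are exactly those of $Z_n$ and these two cables.

Orient each link from output to input, and each stub away from its port. Each of these groundings now defines one atom of $F_n$ from earlier atoms, in an acyclic order. Every atom of $F_n$ except the coin inputs is defined exactly once.

Fix the atoms outside $F_n$. Assignments to $F_n$ then correspond bijectively to choices of the coins and of the set of violated groundings. Consequently, under any Gibbs measure and given the outside of $F_n$, the coins are fair, each grounding is violated with probability $\varepsilon/(1+\varepsilon)$, and all these variables are independent. This proves soundness.

A link of length $L$ therefore flips its bit with probability $(1-\theta^L)/2$, where
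$$\theta=\frac{1-\varepsilon}{1+\varepsilon}\le e^{-2\varepsilon}.$$
By (3), the data inputs of $C_n$ are within total variation distance $n^2\theta^{n^2}$ of uniform, whatever the outside of $F_n$ is. The atoms of $F_{n-1}$ are determined by these inputs, together with coins and violations independent of them. Any two Gibbs measures are thus within $2n^2\theta^{n^2}$ of each other on $F_{n-1}$. Letting $n\to\infty$ proves uniqueness.

**Step 6: convergence.** For large $w$, let $N$ be the largest index with $\Lambda_N\le\varepsilon^{-1/2}$. Then $N\to\infty$ as $w\to\infty$. Condition on the outside of $F_N$, and consider three bad events.

- Some grounding in $Z_N$ is violated. This has probability at most $\varepsilon^{1/2}$.
- All $N$ copies received by $C_N$ agree. By (3), the links of cable $N$ are longer than $1/\varepsilon$. The received bits are independent, and each takes either value with probability at most $(1+e^{-2})/2<0.6$. The event therefore has probability at most $2(0.6)^N$.
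- Cable $N-1$ flips all $N-1$ copies of some bit. This has probability at most $N2^{1-N}$.

Suppose none of them occurs. Then $C_N$ outputs $g_N$ of its coins. If cable $N-1$ flips no bit, $s_{N-1}$ is a prefix of that output. Otherwise the copies received by $C_{N-1}$ disagree, and it outputs $g_{N-1}$ of its own coins. In both cases $(X_1,\dots,X_{N-1})=s_{N-1}$.

Whether the cable flips a bit is independent of the coins. Hence the law of $(X_1,\dots,X_{N-1})$ is within $o(1)$ of a mixture of $\nu_{N-1}$ and the corresponding marginal of $\nu_N$. Both converge to $\nu$, as required. $\square$

**Corollary 2.** *From any satisfiable KB $\mathbf K$ one can compute a $\sigma$-determinate conservative extension that has a unique Gibbs measure $\mu_w$ at every weight, and such that, for every query $\alpha$ of $\mathbf K$, the limit below exists and*
$$\mathbf K\models\alpha\iff\lim_{w\to\infty}\mu_w(\alpha)=1.$$

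*Proof.* Let $g_n$ be the correction of $n$ fair bits. By König's lemma, a fixed string that is not a prefix of a model has no extension in $T_n$ for large $n$. The probability of each prefix is therefore eventually constant. The limit $\nu$ is carried by the models, and gives each prefix $s$ of a model probability at least $2^{-|s|}$. Thus $\nu(\alpha)=1$ iff $\mathbf K\models\alpha$. Apply Steps 2–6, which are effective in $\mathbf K$. $\square$

This also covers entailment over arbitrary interpretations. Given a satisfiable finite first-order theory and a sentence $\varphi$, add $\mathtt Q\Leftrightarrow\varphi$ for a new atom $\mathtt Q$, axiomatize equality, and Skolemize. By Herbrand's theorem, the theory entails $\varphi$ iff the resulting KB entails $\mathtt Q$, and hence iff $\mu_w(\mathtt Q)\to1$. Once auxiliary symbols are allowed, neither of the assumptions made by Singla and Domingos is needed for the original theory.

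## 5 Related Work

The closest results are those of Richardson and Domingos (2006), who fix a finite domain before increasing the weights, and Singla and Domingos (2007), who increase the weights before constructing a measure. Our results concern the other order of limits, and do not contradict theirs. Tousinejad and Koponen (2026) study MLNs on growing finite domains, with fixed or rescaled weights. To our knowledge, the languages for which large weights enforce satisfiable constraints have not been classified before.

It is well known in statistical physics that a ground state need not be a limit of Gibbs measures, and that entropy selects among ground states (Dobrushin & Shlosman, 1985; Bricmont & Slawny, 1989; van Enter et al., 1993, Appendix B). The example of Section 3.1 is an instance of this effect. For translation-invariant measures on a lattice, zero-temperature limits minimize the energy per site, so soundness is automatic when the constraints are satisfiable. Herbrand domains have no such invariance.

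Chazottes and Hochman (2010) introduced constructions in which successive scales govern successive ranges of temperature, an idea that we reuse. Gayral et al. (2023), from whom we take the word "trajectory", developed it into a computability characterization. They realize every closed, connected, $\Pi_2$-computable set of measures, up to a computable affine homeomorphism, as the limit set of the translation-invariant Gibbs measures of a two-dimensional model. Theorem 2 is analogous, but also prescribes the set of logical models and the probabilities of the original atoms, and gives uniqueness among all Gibbs measures at every weight. Its network is not a lattice, so it does not subsume their result.

Classifications of Boolean languages go back to Schaefer (1978), and Lemmas 1–3 use the methods of that literature. The ability to express equality was studied by Allender et al. (2009). Dyer et al. (2012) prove the analogue of Lemma 1 when both pins are given. The sets $\mathrm{Max}(G)$, and their amplification by copying, are the max-implementations of Bulatov and Hedayaty (2012), who classify the Boolean languages closed under them. Lemma 5 performs this amplification at bounded degree using only soft constraints. Briceño et al. (2021) characterize mixing properties of hard constraints, and Wang and Yoshida (2026) classify Boolean languages by the stability of algorithms that solve them.

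The expansion used in Proposition 1 also underlies the MC-SAT algorithm (Poon & Domingos, 2006). Soundness in the affine case is essentially a form of the Griffiths inequalities for ferromagnets.

## 6 Conclusion

We have determined when infinite MLNs approach first-order logic as their weights grow. Monotone languages always do. Affine languages do for a suitable choice of measures, and one-sided languages at least retain all logical consequences for a suitable choice. Every other language can drive the probability of a consequence to zero. Auxiliary symbols remove the obstruction for all satisfiable KBs, and allow any limit-computable measure on the models to be the limit.

Directions for future work include extending the classification to multi-valued atoms and to penalties that depend on how a formula is violated, and finding conservative extensions that converge quickly for restricted classes of KBs.
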